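\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate}
\usepackage[margin=28truemm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CP}{\mathcal{CP}^{n,d}}
\newcommand{\COP}{\mathcal{COP}^{n,d}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\x}{\bm{x}}
\newcommand{\z}{\bm{z}}
\newcommand{\one}{\bm{1}}
\DeclareMathOperator{\supp}{supp}

\title{On the longest chain of faces and the Carath\'eodory number of the cone of completely positive tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
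We study the cone of completely positive tensors of order $d\ge 3$ in $n\ge 2$ variables, which has dimension $N=\binom{n+d-1}{d}$.
We prove that every chain of its faces has length at most $N-n+2$ and that every tensor in it has cp-rank at most $N-n$.
For each fixed $d\ge3$ and all sufficiently large $n$, we construct a polyhedral face of dimension $N-n$, which shows that both bounds are attained.
For these $n$ and $d$, this determines exactly the maximal cp-rank, or equivalently the worst-case number of nodes of a positive cubature rule of degree $d$ on the $(n-1)$-dimensional simplex.
\end{abstract}

\section{Introduction}\label{sec:intro}
A symmetric tensor of order $d$ is \emph{completely positive} if it is a sum of $d$th tensor powers of nonnegative vectors, and the least number of summands is its \emph{cp-rank}.
In $n$ variables, these tensors form a cone $\CP$ of dimension $N=\binom{n+d-1}{d}$.
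It is the cone of moments of degree $d$ of measures on the standard simplex, and its dual is the cone $\COP$ of copositive forms.

This paper concerns two invariants of $\CP$: the length of its longest chain of faces, and its Carath\'eodory number $p_{n,d}$, which is the maximal cp-rank.
Ito and Louren\c{c}o~\cite{IL} showed that the Carath\'eodory number of a pointed closed convex cone is smaller than the length of its longest chain.
For matrices, Nishijima~\cite{Nis} showed that this yields nothing beyond the dimension bound: when $d=2$, both cones have a chain of the largest conceivable length $N+1$.

Bounds on the maximal cp-rank have instead come from other arguments.
For matrices with $n\ge5$, the bound $p_{n,2}\le N-4$ is proved in \cite{SBBJS}.
The lower bounds $N-O(n^{3/2})$, $N-O(n\log\log n)$, and $N-2n-1$ are due to Bomze, Schachinger, and Ullrich~\cite{BSU15}, Schachinger~\cite{Sch}, and Lavi~\cite{Lavi}, respectively.
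For fixed $d\ge3$, the bound $p_{n,d}\le N$ of Carath\'eodory and Tchakaloff~\cite{Tch} is sharp up to a factor $1+o(1)$ as $n\to\infty$~\cite{Sch}; see di~Dio and Kummer~\cite{DK} for results of the same kind on truncated moment problems.
We know of no earlier exact value for $d\ge 3$ and large $n$.

We show that chains of faces behave differently as soon as $d\ge3$, and that they then give the exact answer.
For all $d\ge3$ and $n\ge2$, we prove
\begin{equation}\label{eq:main}
p_{n,d}\ \le\ \ell_{\CP}-2\ \le\ \binom{n+d-1}{d}-n,
\end{equation}
where $\ell_{\CP}$ is the length of the longest chain (Proposition~\ref{prop:chain} and Corollary~\ref{cor:upper}).
Our main result is that both inequalities are equalities for each fixed $d\ge3$ and all sufficiently large $n$ (Theorem~\ref{thm:main}).
The common value is then also the largest dimension of a polyhedral face.
We do not compute the threshold for $n$.
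The dual cone, in contrast, has a chain of length $N+1$ in every order (Proposition~\ref{prop:cop}).

The upper bound comes from the symmetry of $\CP$ under diagonal scaling.
A chain ending at $\{0\}$ must lose this symmetry, and for $d\ge3$ each lost parameter costs a dimension.
For the lower bound we follow \cite{BSU14,BSU15} in seeking a copositive form $F$ with finitely many zero rays.
The $n$ forms $x_i\partial_iF$ always vanish on these rays, and the task is to ensure that no further form of degree $d$ does.
We assemble $F$ from many copies of a few generic polynomials and couple them through a random packing problem with a divisibility obstruction.
The coupling borrows the penalty monomials of Motzkin and Straus~\cite{MS} and the integer rounding of Chv\'atal~\cite{Chv}.

Section~\ref{sec:prelim} fixes notation and states the known results that we use.
Sections~\ref{sec:upper} and~\ref{sec:lower} prove the upper and lower bounds.
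Section~\ref{sec:cop} treats the dual cone, and Section~\ref{sec:conclusion} lists remaining questions.

\section{Preliminaries}\label{sec:prelim}
We write $[n]=\{1,\dots,n\}$, $\one$ for the all-ones vector, $\one_S$ for the indicator vector of $S$, and $\R^S$ for the space of vectors supported in $S$.
For a set $\sigma$ of indices, $\x^\sigma=\prod_{i\in\sigma}x_i$.
Norms are Euclidean.

Let $\mathcal H$ be the space of real forms of degree $d$ in $n$ variables, so that $\dim\mathcal H=N$.
We identify symmetric tensors with linear functionals on $\mathcal H$ through $\langle p,\x^{\otimes d}\rangle=p(\x)$, and define
\begin{align*}
\CP&=\Big\{\sum_{j=1}^r\bm a_j^{\otimes d}\ \Big|\ r\ge0,\ \bm a_j\in\R^n_+\Big\},\\
\COP&=\{p\in\mathcal H\mid p(\x)\ge0\text{ for all }\x\in\R_+^n\}.
\end{align*}
The cone $\CP$ is closed and full-dimensional.
The form $(\one^\top\x)^d$ is positive on all its nonzero elements, so it is pointed.
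For $d\ge2$, its extreme rays are exactly those generated by the nonzero tensors $\bm a^{\otimes d}$ with $\bm a\in\R^n_+$.

A \emph{face} of a closed convex cone $\calK$ is a nonempty convex subcone that contains two elements of $\calK$ whenever it contains their sum.
The \emph{length} of a chain $\calF_l\subsetneq\dots\subsetneq\calF_1$ of faces is $l$, and $\ell_\calK$ is the largest such length.
For a face $\calF$ of $\CP$, put
\[
Z(\calF)=\{\x\in\R^n_+\mid\x^{\otimes d}\in\calF\}.
\]
The face is generated by the powers of these vectors.
Hence $\dim\calF$ is the dimension of the space of functions on $Z(\calF)$ obtained by restricting forms in $\mathcal H$.

\begin{lemma}[\cite{IL}]\label{lem:IL}
Every element of a pointed closed convex cone $\calK$ is a sum of at most $\ell_\calK-1$ elements of extreme rays of $\calK$.
\end{lemma}

The next lemma is the tensor version of \cite[Lemma~2.1]{BSU14}.

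\begin{lemma}\label{lem:finite}
If $\calF$ is a face of $\CP$ and $Z(\calF)$ consists of finitely many rays, then $\calF$ is polyhedral and contains a tensor of cp-rank at least $\dim\calF$.
\end{lemma}

\begin{proof}
A decomposition of an element of $\calF$ uses only vectors in $Z(\calF)$.
Thus $\calF$ is finitely generated, and its elements of cp-rank less than $\dim\calF$ lie in finitely many proper subspaces of its span.
\end{proof}

We also need the theorem of Johansson, Kahn, and Vu on perfect matchings in random hypergraphs.
We state it for a fixed number of edges, which is equivalent to the binomial version because the property is monotone.

\begin{lemma}[{\cite[Corollary~2.6]{JKV}}]\label{lem:JKV}
Fix $r\ge3$.
Let $v\to\infty$ through multiples of $r$, and let $M/(v\log v)\to\infty$.
With probability tending to one, a uniformly random family of $M$ subsets of size $r$ of a $v$-element set contains a partition of that set.
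\end{lemma}

\section{The completely positive side: upper bounds}\label{sec:upper}
In this section $d\ge3$ and $n\ge2$.
For $\bm\theta\in\R^n$, let $e^{\bm\theta}\x=(e^{\theta_i}x_i)_{i}$.
A \emph{symmetry space} of a face $\calF$ is a linear subspace $\Theta\subseteq\R^n$ that contains $\one$ and satisfies $e^{\bm\theta}Z(\calF)=Z(\calF)$ for all $\bm\theta\in\Theta$.
A pair $\{i,j\}$ of distinct indices is an \emph{edge} of $\calF$ if $x_ix_j>0$ for some $\x\in Z(\calF)$.
Let $s(\calF,\Theta)$ be the rank of the family of linear functionals $\bm\theta\mapsto\theta_i-\theta_j$ on $\Theta$, where $\{i,j\}$ runs over the edges of $\calF$.

\begin{lemma}\label{lem:step}
Let $\Theta$ be a symmetry space of a face $\calF$ of $\CP$, and let $\calF'$ be a maximal proper face of $\calF$.
Then $\calF'$ has a symmetry space $\Theta'$ such that
\[
\dim\calF-\dim\calF'\ \ge\ 1+s(\calF,\Theta)-s(\calF',\Theta').
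\]
\end{lemma}

\begin{proof}
Write $Z=Z(\calF)$ and $Z'=Z(\calF')$.
The left-hand side is the dimension of the space $I$ of restrictions to $Z$ of the forms that vanish on $Z'$.

Suppose first that $\calF$ and $\calF'$ have the same edges.
A maximal proper face is exposed, so there is $p\in\mathcal H$, nonnegative and not identically zero on $Z$, whose zero set in $Z$ is $Z'$.
Put $D_{\bm\theta}p=\sum_i\theta_ix_i\partial_ip$, which is the derivative of $p(e^{t\bm\theta}\x)$ at $t=0$.
For $\x\in Z'$ and $\bm\theta\in\Theta$, this function of $t$ is minimal at $t=0$.
Hence $D_{\bm\theta}p|_Z\in I$.
Let
\[
\Theta'=\{\bm\theta\in\Theta\mid D_{\bm\theta}p|_Z\in\R\, p|_Z\}.
\]
Since $D_{\one}p=d\,p$, we have $\one\in\Theta'$ and $\dim I\ge1+\dim\Theta-\dim\Theta'$.
If $\bm\theta\in\Theta$ and $D_{\bm\theta}p=\lambda p$ on $Z$, then $p(e^{t\bm\theta}\x)=e^{\lambda t}p(\x)$ on $Z$, so $\Theta'$ is a symmetry space of $\calF'$.
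The claim follows from $s(\calF,\Theta)-s(\calF',\Theta')\le\dim\Theta-\dim\Theta'$.

Suppose next that some edges of $\calF$ are not edges of $\calF'$, and call them \emph{lost}.
For every lost edge $\{i,j\}$, the monomial $x_i^{d-1}x_j$ exposes a proper face of $\calF$ containing $\calF'$.
By maximality,
\[
Z'=\{\x\in Z\mid x_ix_j=0\}.
\]
Thus we can take $\Theta'=\Theta$.
Moreover, a point $\bm y\in Z\setminus Z'$ is positive on the set $T$ of all endpoints of lost edges.
Fix one lost edge $\{i,j\}$.
Because $d\ge3$, the monomials $x_i^{d-2}x_jx_l$ with $l\in T$ vanish on $Z'$.
At $e^{\bm\theta}\bm y$ they are positive multiples of $\exp((d-2)\theta_i+\theta_j+\theta_l)$.
Exponentials of distinct linear functionals are linearly independent.
Therefore $\dim I\ge q$, where $q$ is the number of distinct functionals $\bm\theta\mapsto\theta_l$ on $\Theta$ with $l\in T$.
The functionals of the lost edges have rank at most $q-1$, so $s(\calF,\Theta)-s(\calF',\Theta)\le q-1$.
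\end{proof}

\begin{proposition}\label{prop:chain}
For $d\ge3$ and $n\ge2$, we have $\ell_{\CP}\le N-n+2$.
\end{proposition}

\begin{proof}
A longest chain descends from $\CP$ to $\{0\}$, and each member is a maximal proper face of the preceding one.
Start with $\Theta=\R^n$ and apply Lemma~\ref{lem:step} repeatedly.
The quantity $\dim\calF-s(\calF,\Theta)$ starts at $N-n+1$, ends at $0$, and decreases by at least one at each step.
\end{proof}

The passage to the boundary in the next proof is modeled on \cite[Theorem~3.4]{SBJS}.

\begin{corollary}\label{cor:upper}
For $d\ge3$ and $n\ge2$, we have $p_{n,d}\le\ell_{\CP}-2\le N-n$.
\end{corollary}

\begin{proof}
A boundary point lies in a proper face, so its cp-rank is at most $\ell_{\CP}-2$ by Lemma~\ref{lem:IL}.
Let $\bm M=\sum_j\bm a_j^{\otimes d}$ be an interior point.
With $\bm e_n$ the last unit vector, put $\bm T_t=\bm I-t\bm e_n\one^\top$ and $\bm M_t=\sum_j(\bm T_t\bm a_j)^{\otimes d}$.
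Then $\langle(\one^\top\x)^d,\bm M_1\rangle=0$, whereas $\langle x_1^d,\bm M_1\rangle=\langle x_1^d,\bm M\rangle>0$.
Hence $\bm M_1\notin\CP$, and $\bm M_t$ is a boundary point for some $t\in(0,1)$.
The matrix $\bm T_t^{-1}=\bm I+\frac{t}{1-t}\bm e_n\one^\top$ is nonnegative.
It therefore turns a decomposition of $\bm M_t$ into one of $\bm M$ with the same number of terms.
\end{proof}

\begin{remark}
For matrices, the vanishing of $x_i\partial_ip$ on the zeros of $p$ was used in \cite[Theorem~5.1]{SBBJS}.
It is the second case of Lemma~\ref{lem:step} that fails for $d=2$.
There an edge can be removed at the cost of one dimension even when this disconnects the graph of edges, as happens in the chain of \cite{Nis}.
\end{remark}

\section{The completely positive side: lower bounds}\label{sec:lower}
Fix $d\ge3$, put $\delta=1/(8d)$, and fix a prime $k\ge4\cdot6^d$.
We construct a polynomial $f$ of degree $d$ in $n-1$ variables and homogenize it at the end.
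The variables are divided into blocks of bounded size.
Each block carries a polynomial whose minimizers on the coordinate faces satisfy only the unavoidable equations (Lemmas~\ref{lem:generic} and~\ref{lem:block}).
These minimizers have different values, and a packing problem compensates exactly for the differences (Lemmas~\ref{lem:place} and~\ref{lem:f}).
We then count the polynomials that vanish on the zeros of $f$ (Lemmas~\ref{lem:diff} and~\ref{lem:dim}).

For $\eta>0$ and $\x\in\R^c$, let
\[
\varphi_0(\x)=\|\x\|^2+\eta(\one^\top\x)^2-2\cdot\one^\top\x .
\]
For $S\subseteq[c]$, the minimizer of $\varphi_0$ on $\R^S$ is $\one_S/(1+\eta|S|)$, and the minimum is $-w(|S|)$, where $w(s)=s/(1+\eta s)$.
Let $\Omega$ be a sufficiently small open ball around $\varphi_0$ in the coefficient space of polynomials of degree at most $d$ without constant term.
For $\varphi\in\Omega$, the minimizer continues to a nondegenerate critical point $\z_S(\varphi)$ of $\varphi|_{\R^S}$ with support $S$.
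This point is analytic in $\varphi$ and depends only on $\varphi|_{\R^S}$.
Each $x_i\partial_i\varphi$ vanishes at all these points.

\begin{lemma}\label{lem:generic}
Let $c$ be sufficiently large in terms of $d$, and let $\eta>0$.
For $\varphi$ in a dense open subset of $\Omega$, every polynomial of degree at most $d$ that vanishes at all $\z_S(\varphi)$ with $|S|\le d+2$ is a linear combination of $x_1\partial_1\varphi,\dots,x_c\partial_c\varphi$.
\end{lemma}

\begin{proof}
Throughout the proof, $\sigma$ denotes a $d$-element subset of $[c]$.
Let $\mathcal Q$ be the span of the monomials of degree at most $d$ other than the $\x^\sigma$.
These involve at most $d-1$ variables, so $\dim\mathcal Q=O(c^{d-1})$.
For $q\in\mathcal Q$, the polynomial
\[
\hat q=q-\sum_\sigma\frac{q(\z_\sigma)}{(\z_\sigma)^\sigma}\,\x^\sigma
\]
is the only one with $\mathcal Q$-part $q$ that vanishes at every $\z_\sigma$.
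For $|S|\le d+2$, define the functional $\lambda_S(q)=\hat q(\z_S)$ on $\mathcal Q$.
It is analytic in $\varphi$ and depends only on $\varphi|_{\R^S}$.
Let $r$ be the maximum over $\Omega$ of the rank of these functionals.

Choose $r$ of them that are independent at some point of $\Omega$.
Each of the corresponding sets $S$ shares at least $d$ elements with only $O(c^2)$ sets of size $d+2$.
Since $r=O(c^{d-1})$ and $c$ is large, some set $U$ of size $d+2$ shares fewer than $d$ elements with each of them.
By analyticity, the family
\begin{equation}\label{eq:free}
\{\lambda_S\mid |S|\le d+2,\ |S\cap U|<d\}
\end{equation}
has rank $r$ on a dense open subset of $\Omega$.
As $\varphi_0$ and $\Omega$ are invariant under permutations of the variables, this holds for every $U$ of size $d+2$.
Take $\varphi$ in all of these subsets, with the coefficient of each $x_i^d$ nonzero.

Let $p=\hat q$ vanish at the given points, and fix $U$.
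Let the coefficients $\bm t=(t_\sigma)_{\sigma\subseteq U}$ of the monomials $\x^\sigma$ in $\varphi$ vary in a small open box, and indicate this dependence by a subscript $\bm t$.
The functionals \eqref{eq:free} do not change, and by the maximality of $r$ they still span all the $\lambda_S$.
Hence $\hat q_{\bm t}$ vanishes at $\z=\z_U(\varphi_{\bm t})$ throughout the box.
That is,
\begin{equation}\label{eq:ident}
q(\z)+\sum_{\sigma\subseteq U}\pi_\sigma(t_\sigma)\,\z^\sigma=0,
\end{equation}
where the coefficient $\pi_\sigma$ of $\x^\sigma$ in $\hat q_{\bm t}$ depends on $t_\sigma$ alone.

Let $\bm B$ be the incidence matrix with rows indexed by the elements of $U$ and columns indexed by its $d$-element subsets.
It has full row rank.
Let $\bm H$ be the Hessian of $\varphi_{\bm t}|_{\R^U}$ at $\z$.
Differentiating the critical point equations in a direction $\dot{\bm t}$ gives
\[
\operatorname{diag}(\z)\bm H\dot{\z}=-\bm B\,(\dot t_\sigma\z^\sigma)_\sigma .
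\]
Thus $\bm t\mapsto\z$ is a submersion into $\R^U$.
Differentiating \eqref{eq:ident} in the directions with $\dot\z=\bm0$ shows that $(\pi'_\sigma(t_\sigma))_\sigma$ is orthogonal to the kernel of $\bm B$.
So it lies in the row space of $\bm B$ for every $\bm t$ in the box.

This row space contains no unit vector.
Indeed, if we index $\sigma$ by its complementary pair in $U$, its elements satisfy $v_{gh}+v_{ij}=v_{gi}+v_{hj}$ for all distinct $g,h,i,j$.
Varying one $t_\sigma$ at a time therefore shows that each $\pi'_\sigma$ is constant, and $\pi_\sigma'=\sum_{i\in\sigma}a_i$ for some constants $a_i$.
It follows that the restriction to $\R^U$ of
\[
\hat q_{\bm t}-\sum_{i\in U}a_ix_i\partial_i\varphi_{\bm t}
\]
does not depend on $\bm t$.
It vanishes at $\z_U(\varphi_{\bm t})$, which ranges over an open set, so it is zero.
Hence $p=\sum_{i\in U}a_ix_i\partial_i\varphi$ on $\R^U$.
The coefficient of $x_i^d$ shows that $a_i$ does not depend on $U$.
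Every monomial of degree at most $d$ has its variables in some $U$, and the lemma follows.
\end{proof}

A \emph{block} of size $c$ and scale $\Lambda>0$ consists of the following data:
a polynomial $\varphi$ of degree $d$ on $\R^c$ with $\varphi(\bm0)=0$;
a domain $D$;
points $\z_S\in D$ for $S\subseteq[c]$;
a family $\calB$ of subsets of $[c]$ containing $\emptyset$ and all singletons;
and finite sets $E_1,\dots,E_c$.
The block is either \emph{ordinary}, with $D=\R^c_+$, or \emph{bounded}, with $D=\{\x\in\R_+^c\mid\one^\top\x\le\gamma\}$ for some $\gamma>0$.
With $R(S)=|\bigcup_{i\in S}E_i|$, we require the following properties.
\begin{enumerate}[({B}1)]
\item The support of $\z_S$ is $S$, and its nonzero coordinates lie in $(1-\delta,1)$.
\item If $\x\in D$ and $\supp\x\subseteq S$, then $\varphi(\x)\ge-R(S)+\frac\Lambda2\|\x-\z_S\|^2$. If $S\in\calB$, then $\varphi(\z_S)=-R(S)$.
\item We have $\partial_i\varphi\ge-2\Lambda$ on $\R^c_+$ and $\nabla^2\varphi\succeq\Lambda\bm I$ on $[0,2]^c$. Every monomial of degree $d$ has a positive coefficient in $\varphi$.
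\item Each $R(S)$ is divisible by $k$, and $R(S\cup\{i\})\ge R(S)+\Lambda/2$ for $i\notin S$. Moreover, $\gcd(|E_1|,|E_2|)=k$ and $E_1\cap E_2\ne\emptyset$.
\item The polynomials of degree at most $d$ that vanish at all $\z_S$ with $S\in\calB$ form a space of dimension $c$ for an ordinary block, and of dimension $0$ for a bounded block.
\item Consider the polynomials $q$ of degree at most $d-1$ for which some $t\in\R$ satisfies $q(\z_S)=tR(S)$ for all $S\in\calB$. For a bounded block, only $q=0$ has this property. For an ordinary block, they are the scalar multiples of a polynomial $\rho$ of degree exactly $d-1$ with $\rho(\z_S)=R(S)$ for all $S\in\calB$.
\end{enumerate}

\begin{lemma}\label{lem:block}
For every sufficiently large $c$, ordinary and bounded blocks of size $c$ exist at all sufficiently large scales.
\end{lemma}

\begin{proof}
Take $c>2/\delta$ as in Lemma~\ref{lem:generic}, and take $\eta>0$ with $1/(1+\eta c)>1-\delta/2$.
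Every set function $R$ on the subsets of $[c]$ with $R(\emptyset)=0$ has a unique representation
\[
R(S)=\sum_{T:\,T\cap S\ne\emptyset}\nu(T),
\]
where $T$ runs over the nonempty subsets of $[c]$.
This follows by M\"obius inversion from $R([c])-R([c]\setminus T)=\sum_{\emptyset\ne T'\subseteq T}\nu(T')$, which also shows that $\nu$ is integral if $R$ is.
For the function $S\mapsto w(|S|)=\eta^{-1}\int_0^1(1-u^{\eta|S|})\,du$, the coefficients are
\[
\eta^{-1}\int_0^1(1-u^\eta)^{|T|}u^{\eta(c-|T|)}\,du>0 .
\]
The increments of this function exceed $1/2$.
Let $\mathcal U$ be a neighborhood of it in which all coefficients are positive and all increments exceed $1/2$.

In the bounded case, choose $\gamma\in(w(c-2),w(c-1))$ close to $w(c-1)$.
The minimizer $\z_S^0$ of $\varphi_0$ on $D\cap\R^S$ is $\one_S/(1+\eta|S|)$, except when the block is bounded and $|S|\ge c-1$.
In that case it is $\gamma\one_S/|S|$, and the constraint $\one^\top\x\le\gamma$ has a positive multiplier.
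After shrinking $\Omega$, these minimizers continue analytically to Karush--Kuhn--Tucker points $\z_S$ of $\varphi\in\Omega$ with the same active constraints.
They satisfy (B1), and for $|S|\le d+2$ they are the points of Lemma~\ref{lem:generic}.
We may also assume $\nabla^2\varphi\succeq\bm I$ on $[0,2]^c$.

Restrict attention to the open set of $\varphi\in\Omega$ for which all nonconstant coefficients of $\varphi-\varphi_0$ are positive.
Then $\varphi\ge\varphi_0$ and $\partial_i\varphi\ge-2$ on $\R^c_+$.
If $\Omega$ is small, we also have
\begin{equation}\label{eq:growth}
\varphi(\x)\ge\varphi(\z_S)+\tfrac12\|\x-\z_S\|^2\qquad(\x\in D\cap\R^S).
\end{equation}
For $\|\x-\z_S^0\|\le1$ this follows from the Hessian bound.
For the other $\x$ it follows from $\varphi(\x)\ge\varphi_0(\z_S^0)+\|\x-\z_S^0\|^2$.

Choose such a $\varphi$ satisfying the conclusion of Lemma~\ref{lem:generic}.
Among the evaluations of polynomials of degree at most $d$ at the $\z_S$ with $|S|\le d+2$, choose a basis, indexed by a family $\calB_0$.
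We can include $\emptyset$ and the singletons, since their evaluations are independent.
The common kernel is the span of the $x_i\partial_i\varphi$.
The coefficients of the $x_i^d$ show that this span has dimension $c$ and that its nonzero elements have degree $d$.
In the ordinary case, put $\calB=\calB_0$.

In the bounded case, let $\calB$ consist of $\calB_0$ and the $c$ sets of size $c-1$.
For such a set $S$ with multiplier $\kappa_S>0$, the value of $\sum_ia_ix_i\partial_i\varphi$ at $\z_S$ is $-\kappa_S\bm a^\top\z_S$.
These $c$ points $\z_S$ are linearly independent when $\Omega$ is small.
Hence the evaluations indexed by $\calB$ are independent and have trivial common kernel.
In both cases, all these properties persist under small changes of $\varphi$.

The derivative of $\varphi\mapsto\varphi(\z_S)$ in a direction $h$ is $h(\z_S)$.
Therefore
\[
\varphi\longmapsto(-\varphi(\z_S))_{S\in\calB\setminus\{\emptyset\}}
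\]
is a submersion, and the image of any small neighborhood of our polynomial contains a box of positive vectors.
For all large $\Lambda$, we can thus adjust $\varphi$ so that $R(S):=-\Lambda\varphi(\z_S)$ is a multiple of $k$ for every $S\in\calB$.
By the prime number theorem, we can also make $R(\{1\})/k$ and $R(\{2\})/k$ distinct primes.
For $S\notin\calB$, put $R(S)=k\lceil\Lambda w(|S|)/k\rceil$, which is at least $-\Lambda\varphi(\z_S)$ because $\varphi\ge\varphi_0$.

If $\gamma$ is close enough to $w(c-1)$, $\Omega$ is small, and $\Lambda$ is large, then $R/\Lambda\in\mathcal U$.
The coefficients $\nu(T)$ of $R$ are then positive integers.
Take disjoint sets of sizes $\nu(T)$, and let $E_i$ be the union of those with $i\in T$.
After replacing $\varphi$ by $\Lambda\varphi$, we have (B1)--(B5).

Finally, let $\rho=\frac1d\sum_ix_i\partial_i\varphi-\varphi$.
It has degree exactly $d-1$, and $\rho(\z_S)=R(S)$ for $S\in\calB_0$.
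If $q$ is as in (B6), then $q-t\rho$ has degree less than $d$ and vanishes at these points, so $q=t\rho$.
For a bounded block and $|S|=c-1$, the positive multiplier gives $\rho(\z_S)<R(S)$, which forces $t=0$.
\end{proof}

Fix a large $c$ and a scale $\Lambda\ge128kd^2$.
At this scale, fix ordinary blocks of sizes $c$ and $c+1$ and a bounded block of size $c$.
From now on only $n$ grows, and implied constants depend on these fixed data.

Divide $n-1$ variables among one copy of the bounded block, denoted by $*$, fewer than $c$ copies of the block of size $c+1$, and copies of the ordinary block of size $c$.
We call the last kind \emph{standard}.
Choose $m=n^{3/4}+O(1)$ with $(d-1)m\equiv-1\pmod k$, and put
\[
\alpha=(d-1)m-(k-1),
\]
which is a multiple of $k$.
For each copy $\mu$ we will embed the union of its sets $E_i$ into $[m]$ and call the image the \emph{footprint} of $\mu$.
Each of the $n-1$ variables $i$ then has a set $E_i\subseteq[m]$.

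A function $b\colon[m]\to\{0,\dots,d-1\}$ is \emph{tame} if it changes value at most $\log m$ times and its sum is a multiple of $k$ that is at least $m/(5d)$.
A set is tame if its indicator function is.
A \emph{filler} is the first or the second variable of a standard block.
A \emph{filling} of $b$ is a set of fillers from distinct blocks whose sets $E_i$ cover each $u\in[m]$ exactly $b(u)$ times.

\begin{lemma}\label{lem:place}
For all sufficiently large $n$, the embeddings can be chosen so that the following hold.
\begin{enumerate}[(i)]
\item Any two footprints share at most two points, and each point lies in at most $\sqrt m$ footprints.
\item The standard blocks are partitioned into $\lceil\log m\rceil$ classes, each of which contains a filling of every tame function.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose the embeddings independently and uniformly at random.
There are $\Theta(m^{4/3})$ blocks, and two given footprints share three points with probability $O(m^{-3})$.
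The expected number of footprints containing a given point is $O(m^{1/3})$.
By the union bound and Chernoff's inequality, (i) holds with probability tending to one.

Let $r_1$ and $r_2$ be the sizes of the sets of the two kinds of fillers, and let $b$ be tame with sum $B$.
Since $\gcd(r_1,r_2)=k$, we can write $B=n_1+\dots+n_{d+1}$, where each $n_l=B/(d+1)+O(1)$ is a multiple of $r_1$ or of $r_2$.
List the points in increasing order, with $u$ repeated $b(u)$ times.
Deal this list cyclically to $W_1,\dots,W_{d+1}$, skipping at most one set in each round, so that $W_l$ receives $n_l$ entries.
Two entries dealt to the same set are at least $d-1$ positions apart and hence are distinct points.
Thus $b=\sum_l\one_{W_l}$.

Consider a batch of $\lceil m\log^2m\rceil$ standard blocks, and use the fillers whose size divides $n_l$.
Their sets are independent and uniformly distributed.
As $n_l=\Theta(m)$, with probability tending to one $\Theta(m\log^2m)$ distinct ones lie in $W_l$.
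Conditionally on their number, they form a uniformly random family.
By Lemma~\ref{lem:JKV}, they contain a partition of $W_l$ with probability tending to one, uniformly in $b$.
A group of $d+1$ batches therefore contains a filling of $b$ with probability at least $1/2$.

Take classes of nearly equal size, chosen in advance.
Each contains at least $m^{1/4}$ disjoint groups, so it fails for $b$ with probability at most $2^{-m^{1/4}}$.
There are only $\exp(O(\log^2m))$ tame functions, and (ii) follows from the union bound.
\end{proof}

Fix such embeddings.
For a set $X$ of variables, let $R(X)=\sum_\mu R_\mu(X\cap\mu)$, and let $\z_X\in\R^{n-1}$ be the concatenation of the points $\z_{X\cap\mu}$.
The \emph{load} of $u\in[m]$ under $X$ is the number of blocks containing some $i\in X$ with $u\in E_i$.
The loads sum to $R(X)$.

A \emph{conflict} is a set $\sigma$ of $d$ variables from distinct blocks with $\bigcap_{i\in\sigma}E_i\ne\emptyset$.
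Let $\tau(X)$ be the number of conflicts contained in $X$.
A point of load $L\ge d$ is a common point of at least $\binom Ld\ge L-d+1$ of these conflicts, and each conflict has at most two common points.
Consequently,
\begin{equation}\label{eq:count}
R(X)\le(d-1)m+2\tau(X)=\alpha+k-1+2\tau(X).
\end{equation}
Since $R(X)$ and $\alpha$ are multiples of $k$, rounding gives
\begin{equation}\label{eq:round}
R(X)\le\alpha\ \text{ if }\tau(X)=0,\qquad R(X)\le\alpha+k\ \text{ if }\tau(X)\le k/2 .
\end{equation}

Let $\mathcal D$ be the product of the domains of the blocks, and put $g(\x)=\alpha+\sum_\mu\varphi_\mu(\x_\mu)$.
By (B2),
\begin{equation}\label{eq:g}
g(\x)\ge\alpha-R(X)+\tfrac\Lambda2\|\x-\z_X\|^2\qquad(\x\in\mathcal D\cap\R^X).
\end{equation}
Hence, if $\tau(X)\le k/2$, every $\x\in\mathcal D\cap\R^X$ with $g(\x)\le0$ satisfies
\begin{equation}\label{eq:near}
\begin{gathered}
g(\x)\ge-k,\qquad\|\x-\z_X\|\le\sqrt{2k/\Lambda}\le\delta,\\
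\x^\sigma\ge(1-2\delta)^d\ge\tfrac34\quad\text{for every conflict }\sigma\subseteq X .
\end{gathered}
\end{equation}

Every conflict $\sigma$ is the only conflict of some set $X$ with $g(\z_X)=-k$.
To see this, let $b(u)$ be the positive part of $d-1$ minus the load of $u$ under $\sigma$.
If $\sigma$ has two common points, lower one positive value of $b$ by one.
Then $b$ has sum $\alpha+k-R(\sigma)$ and is tame.
Let $X$ be the union of $\sigma$ and a filling of $b$ from a class that avoids the blocks of $\sigma$.
A point of load at least $d$ is covered only by variables of $\sigma$, so there is no other conflict.
Also, $X$ has at most one variable in each block, so $g(\z_X)=\alpha-R(X)=-k$.

For each conflict $\sigma$, we may therefore define
\[
\beta_\sigma=\max\left\{-\frac{g(\x)}{\x^\sigma}\ \middle|\ \x\in\mathcal D,\ g(\x)\le0,\ \sigma\text{ is the only conflict in }\supp\x\right\}.
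\]
By \eqref{eq:near}, the set of such $\x$ is compact and $\beta_\sigma\le2k$.
By the preceding paragraph and (B1), $\beta_\sigma\ge k$.
Our polynomial is
\[
f(\x)=g(\x)+\sum_{\sigma\text{ conflict}}\beta_\sigma\x^\sigma .
\]
Call $X$ \emph{optimal} if it has no conflict, $R(X)=\alpha$, and $X\cap\mu\in\calB_\mu$ for every block $\mu$.

\begin{lemma}\label{lem:f}
The polynomial $f$ is nonnegative on $\mathcal D$ and has finitely many zeros there.
These include $\z_X$ for every optimal $X$.
For every conflict $\sigma$, they also include a point whose support has $\sigma$ as its only conflict.
\end{lemma}

\begin{proof}
The last two assertions follow from the definitions.
By \eqref{eq:g}, $f$ attains its minimum on $\mathcal D$.
Let $\x$ be a minimizer with $f(\x)\le0$, and put
\[
X=\{i\mid x_i\ge1/6\},\qquad y=\sum_{i\notin X}x_i,\qquad T=\sum_{\sigma\text{ conflict}}\x^\sigma .
\]
We first show that $\supp\x=X$.
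By (B3), setting the coordinates outside $X$ to zero raises $g$ by at most $2\Lambda y$.
Together with \eqref{eq:g} and $f(\x)\le0$, this gives
\begin{equation}\label{eq:r1}
kT\le R(X)-\alpha+2\Lambda y .
\end{equation}
Form a random set by including each $i$ independently with probability $\min\{1,6x_i\}$.
By (B4), the expected value of $R$ on this set is at least $R(X)+3\Lambda y$.
The expected number of conflicts is at most $6^dT\le kT/4$.
Taking expectations in \eqref{eq:count}, we obtain
\begin{equation}\label{eq:r2}
R(X)-\alpha+3\Lambda y\le k+kT/2 .
\end{equation}
Inequalities \eqref{eq:r1} and \eqref{eq:r2} yield $kT/2+\Lambda y\le k$.
Thus $\tau(X)\le6^dT\le k/2$, and $R(X)\ge\alpha-2k$ by \eqref{eq:r1}.

Let $i\notin X$.
By (B4) and \eqref{eq:count}, $\tau(X\cup\{i\})\ge\Lambda/4-3k/2$.
So at least $\Lambda/4-2k\ge\Lambda/8$ conflicts consist of $i$ and $d-1$ elements of $X$.
It follows that
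\[
\partial_if(\x)\ge-2\Lambda+k\,6^{1-d}\Lambda/8\ge\Lambda>0 .
\]
A positive coordinate can be decreased without leaving $\mathcal D$, so $x_i=0$.
Hence $\supp\x=X$.

Now \eqref{eq:near} applies.
Two conflicts in $X$ would give $f(\x)\ge-k+\frac32k>0$, so there is at most one.
If there is none, \eqref{eq:round} and \eqref{eq:g} force $f(\x)=0$ and $\x=\z_X$.
If there is exactly one conflict $\sigma$, the definition of $\beta_\sigma$ gives $f(\x)\ge0$.
Thus $f$ is nonnegative, and the above analysis applies to each of its zeros.

In the case of one conflict, the zeros with support $X$ lie in the convex set $\{\x\in\mathcal D\cap\R^X\mid\|\x-\z_X\|\le\delta\}$.
There the Hessian of $\beta_\sigma\x^\sigma$ has norm at most $4kd<\Lambda$, so $f$ is strictly convex by (B3).
Each support therefore carries at most one zero.
\end{proof}

An \emph{item} is a nonempty set $a\in\calB_\mu$ of variables of one block $\mu$.
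We regard fillers as items and write $E(a)=\bigcup_{i\in a}E_i$.
For a polynomial $p$ and a set $A$ of blocks, let $p_A$ be the sum of the terms of $p$ that involve each block of $A$ and no other block.
For items $a_1,\dots,a_j$ from distinct blocks forming the set $A$, put
\[
p[a_1,\dots,a_j]=p_A(\z_{a_1\cup\dots\cup a_j}).
\]
We extend this bracket multilinearly to formal linear combinations of items, provided that different arguments involve different blocks.
If $X$ is a union of items from distinct blocks, then $p(\z_X)$ is the sum of the brackets of all subfamilies of these items.
We write $\bar a$ for the formal multiple $a/R(a)$.

\begin{lemma}\label{lem:diff}
Let $n$ be sufficiently large and $1\le j\le d$.
Suppose that $p(\z_X)=0$ for every optimal $X$ and that $p_A=0$ whenever $|A|>j$.
Let $(a_l,a_l')$, $l\in[j]$, be pairs of items such that no block occurs in two different pairs.
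Suppose that no point lies in $d$ of the sets $Y_l=E(a_l)\cup E(a'_l)$, which is automatic if $j<d$.
Then
\[
p[\bar a_1-\bar a_1',\dots,\bar a_j-\bar a_j']=0 .
\]
\end{lemma}

\begin{proof}
Choose distinct classes $K_0,\dots,K_j$ that contain none of the blocks of the given items.
Take $j$ disjoint intervals of length $\lfloor m/(2d)\rfloor$ in $[m]$.
Remove from them the points of $\bigcup_lY_l$, and fewer than $k$ further points each, to obtain sets $J_l$ such that $W_l=J_l\cup Y_l$ has size $1$ modulo $k$.

An \emph{$l$-cover} of a set is a family of items whose sets $E(\cdot)$ partition it, consisting of fillers from $K_l$ and at most one of $a_l,a_l'$.
Its items lie in distinct blocks, because the sets of the two fillers of a block intersect.
An \emph{$l$-packing} is an $l$-cover of $W_l$ with one arbitrary point removed.
Identify a family with the formal sum of its items, and let $V_l$ be the span of the differences of $l$-packings.

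Let $H$ be a set of $k-1-j$ points outside $\bigcup_lW_l$.
The function $d-1-\one_H-\sum_l\one_{W_l}$ is nonnegative by hypothesis, and it is tame.
Fix a filling of it from $K_0$.
Adding any one $l$-packing for each $l\in[j]$ gives loads at most $d-1$ whose sum is $(d-1)m-(k-1)=\alpha$, and hence an optimal set.
Choose two $l$-packings for each $l$, and take the alternating sum of the values of $p$ over the resulting $2^j$ optimal sets.
Only brackets containing an item from each of the $j$ packings survive.
As $p_A=0$ for $|A|>j$, this shows that the bracket vanishes on $V_1\times\dots\times V_j$.

It remains to prove $\bar a_l-\bar a_l'\in V_l$.
Let $I$ be an initial segment of $J_l$ whose size is a multiple of $k$ and equals $|J_l|/2+O(1)$.
Consider the sets $Y\subseteq W_l\setminus I$ whose size is a multiple of $k$ and is at most $R(a_l)R(a_l')$.
Each $I\cup Y$ is tame, so it has an $l$-cover.

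Let $Y$ and $Y'$ be two such sets of the same size that are equal or differ by the exchange of one point.
Choose $Y''\subseteq W_l\setminus I$ of size $|Y|+1$ containing both.
The set $W_l\setminus(I\cup Y'')$ is tame.
A filling of it from $K_l$ completes every $l$-cover of $I\cup Y$ or of $I\cup Y'$ to an $l$-packing.
All these covers are therefore congruent modulo $V_l$.
By repeated exchanges, the class modulo $V_l$ of an $l$-cover of $I\cup Y$ depends only on $s=|Y|$.
Denote it by $v(s)$.

Taking $Y$ disjoint from $E(a_l)$ and adding $a_l$ to a filling of $I\cup Y$, we get $v(s+R(a_l))-v(s)\equiv a_l$ whenever both terms are defined.
The same holds for $a_l'$.
Hence
\[
R(a'_l)\,a_l\equiv v\big(R(a_l)R(a_l')\big)-v(0)\equiv R(a_l)\,a_l'\pmod{V_l},
\]
as required.
\end{proof}

\begin{lemma}\label{lem:dim}
For all sufficiently large $n$, the polynomials of degree at most $d$ that vanish at all zeros of $f$ in $\mathcal D$ form a space of dimension at most $n$.
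\end{lemma}

\begin{proof}
Let $V$ be the space of polynomials of degree at most $d$ that vanish at $\z_X$ for every optimal $X$ and contain no monomial $\x^\sigma$ with $\sigma$ a conflict.
Deleting the conflict monomials maps the space in question linearly into $V$.
This map is injective by the last assertion of Lemma~\ref{lem:f}.
It thus suffices to prove $\dim V\le n$.

Let $\mathcal P_\mu$ be the space of polynomials in the variables of $\mu$ of degree at most $d-1$ without constant term.
For items $a,a'$ of $\mu$, call
\[
q\longmapsto\frac{q(\z_a)}{R(a)}-\frac{q(\z_{a'})}{R(a')}
\]
a \emph{difference functional} of $\mu$.
By (B6), the common kernel in $\mathcal P_\mu$ of these functionals is $\R\rho_\mu$ for ordinary $\mu$ and is $\{0\}$ for $\mu=*$.
In particular, they separate the elements of $\mathcal P_\mu$ of degree at most $d-2$.
Also, the evaluations at the points $\z_a$ separate all of $\mathcal P_\mu$.
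Let $p\in V$.

\emph{Terms involving at least three blocks.}
Suppose that the largest $j$ for which some $p_A$ with $|A|=j$ is nonzero satisfies $j\ge3$.
Let $|A|=j$, and assume first that no point lies in $d$ of the footprints of $A$.
Apply Lemma~\ref{lem:diff} with both items of the $l$th pair in the $l$th block of $A$.
It shows that $p_A$ is annihilated by all tensor products of difference functionals.
Since $p_A$ has degree at most $d-j+1\le d-2$ in each block, $p_A=0$.

For the remaining sets $A$ we have $j=d$, and $p_A$ is a combination of monomials $\x^\sigma$ with one variable in each block.
Let such a $\sigma$ not be a conflict, and let $a_1,\dots,a_d$ be its singletons.
By Lemma~\ref{lem:place}(i), there are $d$ further blocks whose footprints are disjoint from each other and from those of $A$.
Choose one item $a'_l$ in each and apply Lemma~\ref{lem:diff}.
Every term containing some $a'_l$ vanishes by the previous paragraph.
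Hence $p[a_1,\dots,a_d]=0$, so the coefficient of $\x^\sigma$ is zero.
As $p$ has no conflict monomial, $p_A=0$ again.
This contradicts the choice of $j$.

\emph{Terms involving two blocks.}
We can now use Lemma~\ref{lem:diff} with $j=2<d$.
Let $\nu$ be ordinary.
With one pair in $*$ and one in $\nu$, it gives $p_{\{*,\nu\}}=L_\nu\rho_\nu$ for some $L_\nu\in\mathcal P_*$.
Comparing degrees shows that $L_\nu$ is a linear form.
Now keep the first pair in $*$, and take the two items of the second pair in different ordinary blocks $\nu$ and $\nu'$.
Then $L_\nu-L_{\nu'}$ is annihilated by all difference functionals of $*$.
So $L_\nu=L$ does not depend on $\nu$.

Let $\mu\ne\nu$ be ordinary, and take $a_1,a_1'$ in $\mu$, $a_2$ in $\nu$, and $a_2'$ in $*$.
Since $p_{\{*,\mu\}}=L\rho_\mu$, we obtain
\[
p[\bar a_1-\bar a_1',\bar a_2]=p[\bar a_1-\bar a_1',\bar a_2']=0 .
\]
Thus $p_{\{\mu,\nu\}}\in\rho_\mu\mathcal P_\nu$.
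Interchanging $\mu$ and $\nu$ shows that $p_{\{\mu,\nu\}}$ is a scalar multiple of $\rho_\mu\rho_\nu$.
This product has degree $2d-2>d$, so $p_{\{\mu,\nu\}}=0$.

\emph{The count.}
The linear map $p\mapsto L$ has rank at most $c$.
On its kernel, $p=p_\emptyset+\sum_\mu p_{\{\mu\}}$.
Lemma~\ref{lem:diff} with $j=1$ then gives a number $t$, linear in $p$, such that $p[a]=tR(a)$ for all items $a$.
Evaluation at an optimal set gives $p_\emptyset=-t\alpha$.
If also $t=0$, then each $p_{\{\mu\}}$ vanishes at all $\z_S$ with $S\in\calB_\mu$.
By (B5), such polynomials $p$ form a space of dimension at most $n-1-c$, the total size of the ordinary blocks.
Altogether, $\dim V\le c+1+(n-1-c)=n$.
\end{proof}

\begin{theorem}\label{thm:main}
For every $d\ge3$ there is $n_0(d)$ such that, for all $n\ge n_0(d)$,
\[
p_{n,d}=\ell_{\CP}-2=\binom{n+d-1}{d}-n .
\]
For these $n$, this number is also the largest dimension of a polyhedral face of $\CP$, and it is attained by an exposed face.
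\end{theorem}

\begin{proof}
Add a variable $x_0$, put $t=x_0+\one^\top\x_*/\gamma$, and consider the form
\[
F(x_0,\x)=t^df(\x/t)
\]
of degree $d$ in $n$ variables.
The section $t=1$ of $\R^n_+$ is identified with $\mathcal D$, and there $F=f$.
At a nonzero point of $\R_+^n$ with $t=0$, the value of $F$ is that of the part of $f$ of degree $d$, which is positive by (B3).
By Lemma~\ref{lem:f}, $F$ is copositive and has finitely many zero rays.

Restriction to $t=1$ identifies $\mathcal H$ with the polynomials of degree at most $d$ in $\x$.
By Lemma~\ref{lem:dim}, the proper face $\calF$ exposed by $F$ has dimension at least $N-n$.
By Lemma~\ref{lem:finite}, it is polyhedral and $p_{n,d}\ge N-n$.
Corollary~\ref{cor:upper} now gives both equalities.

Finally, a pointed polyhedral cone of dimension $h$ has a chain of $h+1$ faces.
By Proposition~\ref{prop:chain}, every polyhedral face of $\CP$ is therefore proper, and its dimension $h$ satisfies $h+2\le N-n+2$.
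\end{proof}

\begin{corollary}\label{cor:cubature}
Let $d\ge3$, $n\ge2$, and $\Delta=\{\x\in\R^n_+\mid\one^\top\x=1\}$.
Every Borel probability measure on $\Delta$ has a cubature rule with positive weights and at most $N-n$ nodes in $\Delta$ that is exact for polynomials of degree at most $d$.
If $n\ge n_0(d)$, some probability measure on $\Delta$ has no such rule with fewer nodes.
\end{corollary}

\begin{proof}
On $\Delta$, the polynomials of degree at most $d$ are the restrictions of the forms in $\mathcal H$.
The tensors $\int\x^{\otimes d}\,dP$, with $P$ a probability measure on $\Delta$, form a base of $\CP$.
The least number of nodes for $P$ is the cp-rank of this tensor.
\end{proof}

\section{The copositive side}\label{sec:cop}
On the dual side, the method of prescribing zero coefficients used in \cite{LMT,Nis} works in every order.

\begin{proposition}\label{prop:cop}
For all $n,d\ge1$, we have $\ell_{\COP}=N+1$.
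\end{proposition}

\begin{proof}
Choose $\bm\omega\in\R^n$ so that the substitution $x_i=t^{\omega_i}$ sends the $N$ monomials to distinct powers of $t$, and order the monomials by decreasing exponent of $t$.
For $0\le j\le N$, let $\calF_j$ consist of the copositive forms whose first $j$ coefficients vanish.
Letting $t\to\infty$ shows that the $j$th coefficient is nonnegative on $\calF_{j-1}$.
Hence $\calF_j$ is a face of $\calF_{j-1}$, and it is proper because the $j$th monomial is copositive.
This gives a chain of length $N+1$.
No chain is longer, since dimensions strictly decrease along it.
\end{proof}

\begin{remark}
By Propositions~\ref{prop:chain} and~\ref{prop:cop}, for $d\ge3$ and $n\ge2$ the longest chains of the two mutually dual cones differ in length by at least $n-1$.
The difference is exactly $n-1$ for $n\ge n_0(d)$, whereas it is zero for matrices~\cite{Nis}.
\end{remark}

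\section{Conclusion}\label{sec:conclusion}
For $d\ge3$ and $n\ge2$, chains of faces give the bound $p_{n,d}\le N-n$.
For each such $d$ and all sufficiently large $n$, a single polyhedral face shows that this bound and the bound $\ell_{\CP}\le N-n+2$ are exact.

The existence of the face rests on a generic choice of polynomials and a random choice of embeddings, and we have not estimated $n_0(d)$.
It would be useful to have an explicit construction and to know the least $n$ from which equality holds in \eqref{eq:main}.
Our lower bound also says nothing about the regime in which $n$ is fixed and $d$ grows.

\end{document}
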